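# The Time and Space Simulated by the k-means Method

Claude

*Autonomous unpublished manuscript*

**Abstract.** The k-means method is the standard local search heuristic for Euclidean clustering. Roughgarden and Wang showed that predicting its outcome is PSPACE-complete when the number of centers, the dimension and the precision all grow. We determine what the method computes when these resources are limited. Consider logspace reductions that map words of length $\ell$ to instances with $k\ge2$ centers, $d\ge56$ dimensions and $O(b)$-bit coordinates, where $b\ge\log\ell$ and all three parameters are polynomially bounded, logspace-computable functions of $\ell$. The languages that reduce to predicting the outcome are exactly those decidable simultaneously in time $2^{O(b)}$ and space $O(kd\log\ell)$. Consequences include a tight, unconditional space lower bound when $kd\to\infty$, and XL-completeness in $d$ for each fixed $k\ge2$ and in $k$ for each fixed $d\ge56$.

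**Keywords and phrases** k-means, space complexity, simultaneous time and space, XL-complete

## 1 Introduction

The k-means method, or Lloyd's algorithm [12], clusters $n$ points in $\mathbb R^d$ around $k$ centers. It alternately sends every point to its nearest center and moves every center to the mean of its points, until nothing changes.

Three facts frame its worst-case behavior.

1. It can take exponentially many iterations [2], even in the plane [16].
2. It takes at most $n^{O(kd)}$ iterations, because this bounds the number of Voronoi partitions [11].
3. With $b$-bit integer coordinates, it takes at most $2^{O(b)}\operatorname{poly}(n,d)$ iterations [9].

Iteration counts do not say whether a long run computes anything. Following work on the simplex method [1, 6, 8], Roughgarden and Wang [14] proved that it can: the outcome of the method is PSPACE-complete to predict. Their reduction spends new centers, new dimensions and a new numerical scale on each gate of a circuit. The simulated state has at most $\min\{k,d\}$ bits, so the reduction gives no hardness when either parameter is constant. Bai, Fomin and Xu [3] recently proved W[1]-hardness in each of $k$ and $d$ for a different task, that of finding a globally optimal clustering.

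We show how far the theorem of Roughgarden and Wang can be strengthened. The product $kd$ determines the memory of the simulated computation, and the precision determines its running time. Extra precision never adds memory, although the centers then take more bits to write down.

Let OUTCOME be the following problem: given data points and initial centers with integer coordinates, does the first point end in the first cluster? The answer can be read from the final centers. For functions $k,d,b$ of $\ell$, let $\mathrm{KM}(k,d,b)$ be the class of languages with a logspace many-one reduction to OUTCOME that maps words of length $\ell$ to instances with $k(\ell)$ centers, dimension $d(\ell)$ and $O(b(\ell))$-bit coordinates. Let $\mathrm{DTISP}(T,S)$ be the class of languages decided by a single deterministic machine in time $T$ and space $S$.

▶ **Theorem 1.** *Let $k,d,b$ be polynomially bounded functions of $\ell$, computable in space $O(\log\ell)$, with $k\ge2$, $d\ge56$ and $b\ge\log\ell$. Then*
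$$\mathrm{KM}(k,d,b)=\mathrm{DTISP}\big(2^{O(b)},\,O(kd\log\ell)\big).$$

Our hard instances have distinct, unweighted points, and their runs have no ties or empty clusters. The table lists some cases of the theorem. It does not matter how $kd$ is divided between $k\ge2$ and $d\ge56$. The last two rows are unions over all polynomials.

| $kd$ | $b$ | Class obtained |
|---|---|---|
| $\Theta(\log^j\ell)$ | $\log\ell$ | $\mathrm{SC}^{j+1}=\mathrm{DTISP}(\ell^{O(1)},O(\log^{j+1}\ell))$ |
| $\Theta(\log^j\ell)$ | at least $\log^{j+1}\ell$ | $\mathrm{DSPACE}(\log^{j+1}\ell)$ |
| polynomial | $\log\ell$ | P |
| polynomial | polynomial | PSPACE |

The upper bound needs an argument of its own, since storing the centers takes about $kdb$ bits. We run the method without storing them.

▶ **Theorem 2.** *Suppose that ties go to the center of least index and that centers of empty clusters are discarded. For all $k\ge2$ and $d\ge1$, a run of $T$ iterations on an instance of bit length $L$ can be simulated exactly in time $T\cdot L^{O(1)}$ and work space $O(kd\log L)$.*

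This space bound is optimal up to a constant factor, even for algorithms that do not follow the run.

▶ **Corollary 3.**

1. *Let $k,d$ be as in Theorem 1, with $kd\to\infty$. There is a family of instances with $k(\ell)$ centers, dimension $d(\ell)$ and length $\ell^{O(1)}$ on which no deterministic algorithm solves OUTCOME in space $o(kd\log\ell)$.*
2. *OUTCOME is XL-complete, and hence W[1]-hard, with parameter $d$ for every fixed $k\ge2$, and with parameter $k$ for every fixed $d\ge56$.*

We borrow separated scales and counterweight points from [2, 14]. Driving a simulation by a counter of much larger weight is the idea behind Orponen's theorem on Hopfield networks [13], and our counter uses the standard request–acknowledge protocol of self-timed circuits. The new task is to fit $\Omega(kd)$ communicating, many-valued registers into $k$ centers in $\mathbb R^d$.

## 2 Preliminaries

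We use the conventions of Theorem 2 throughout. Space means work space: input is read-only and output is write-only. A constant number of algorithms with polynomially long outputs can be composed by recomputing intermediate bits on demand. Their space bounds add, up to $O(\log L)$, and polynomial running time is preserved.

▶ **Lemma 4** ([4, 10]). *Iterated sums and iterated products of binary integers are computable in logarithmic space. So is the binary representation of an integer from its residues modulo distinct primes of logarithmic bit length (Chinese remaindering).*

Our reduction starts from an *automaton*. This is a row of cells $1,\dots,R$, each with an initial symbol in $\{0,\dots,q\}$, where $q\ge2$. In one step, every cell $j$ replaces its symbol by a function $\Gamma_j$ of its own symbol and its neighbors' symbols. The functions $\Gamma_j$ are given as tables.

For $k\ge2$ and $d\ge56$, put
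$$W=\left\lfloor\frac{d-4}{13\min\{4,k-1\}}\right\rfloor,\qquad R_0=(k-1)W.$$
Then $R_0\ge3$. Since $W\ge\lfloor(d-4)/52\rfloor\ge d/108$, we also have $R_0\ge kd/216$.

## 3 Reduction Sketch

The lower bound in Theorem 1 rests on the following simulation.

▶ **Theorem 5.** *Let $k\ge2$ and $d\ge56$. Given an automaton with $R\le R_0$ cells and a divisor $h$ of $R$, one can construct in space $O(\log(kdq))$ an instance with $k$ centers, $O(kdq^8)$ distinct points in $\mathbb Z^d$, and coordinates of $O(h\log q+\log(kd))$ bits. It is a yes-instance of OUTCOME if and only if cell 1 holds $q$ after $(q+2)^{h-1}$ steps.*

### Storing and Moving Values

The centers stay near fixed positions along a path. Consecutive clusters exchange pairs of nearby points, so cluster sizes never change and the centers move linearly with the exchanges. A register is one coordinate of the total exchange across one boundary. Its value is an integer times a scale.

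A register can read one of much larger scale while barely disturbing it. Information must also travel in the other direction. For this we use a *ratchet*, a register that climbs toward a target value and can be reset from a larger scale. We know the disturbances of a ratchet so accurately that its thresholds detect a target of much smaller scale.

### Running the Automaton

A chain of $h$ ratchets forms a clock, and two more ratchets per cell hold the automaton's old and new symbols. Every segment of $h$ cells has its own copy of the clock. The number of scales, and with it the precision, therefore depends on $h$ rather than $R$.

### Canceling Quadratic Terms

The position of a bisector depends on the squared displacements of its two centers. Those of the large registers would overwhelm the signals of the small ones. We add *monitor* pairs, which make each squared displacement a linear function of the exchanges. Four extra dimensions then cancel these linear functions.

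## 4 Formal Reduction Proof

We pass from automata to ratchet circuits, then to switch systems, and finally to points.

### Ratchet Circuits

A *ratchet circuit* has a row of cells with at most 13 registers each. Register $r$ has a level $\mathrm{lv}(r)\in\{1,\dots,\rho\}$ and a value $z_r(t)\in\{0,\dots,m\}$ at each time $t\ge0$, where $m\ge2$. Initial values are given, and all registers update simultaneously. There are two kinds.

A *gate* reads at most four registers of smaller level, in its own or adjacent cells. Its next value is an arbitrary function of their values.

A *ratchet* $r$ forms a *unit* with three gates in its cell. Different units are disjoint.

- The *enable* $\mathrm{en}(r)$ has smaller level than $r$ and takes values in $\{0,1\}$.
- The *target* $\mathrm{tg}(r)$ may have any level.
- The *output* $\mathrm{out}(r)$ reads only $r$ and copies it.

No gate reads an enable or a target, and no gate except $\mathrm{out}(r)$ reads $r$. The ratchet obeys
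$$
z_r(t+1)=\begin{cases}
0&\text{if }z_{\mathrm{en}(r)}(t)=0,\\
z_r(t)+1&\text{if }z_{\mathrm{en}(r)}(t)=1\text{ and }z_{\mathrm{out}(r)}(t)=z_r(t)<z_{\mathrm{tg}(r)}(t),\\
z_r(t)&\text{otherwise.}
\end{cases}
$$
The circuit is *proper* if $z_{\mathrm{out}(r)}(t)\le z_r(t)$ whenever $z_{\mathrm{en}(r)}(t)=1$.

▶ **Lemma 6.** *For an automaton with $R$ cells and a divisor $h$ of $R$, there is a proper ratchet circuit with $R$ cells, $m=2q+4$ and $\rho=4h+4$ whose values eventually become constant. A designated ratchet in cell 1 ends with the symbol of that cell after $(q+2)^{h-1}$ automaton steps.*

The next two subsections prove this lemma. A hat denotes a ratchet's output.

### Clock Gadget

Divide the cells into segments of length $h$. Number the *positions* within segments in alternating directions: $1,\dots,h,h,\dots,1,1,\dots$. Each segment has a unit with ratchet $C_i$ at position $i$. All clock registers start at zero, and the gates are as follows.

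- The enable of $C_h$ computes $1$. For $i<h$, the enable of $C_i$ computes $\hat C_{i+1}\bmod2$.
- The target of $C_1$ computes $m$. For $i>1$, the target of $C_i$ computes $\hat C_i+1$ if $\hat C_i<m$ and $\hat C_{i-1}=m\cdot(\hat C_i\bmod2)$, and computes $0$ otherwise.

We describe the run and then check it against the rules. In a *sweep* starting at time $u$, the ratchet $C_i$ becomes $1$ at time $u$ and climbs to $m$, arriving at time $u+D_i$. If $i<h$, it returns to zero at time $u+D_i+6$. Outside its sweeps it is zero. The schedule is:

- $C_h$ has one sweep, starting at time 2, and then stays at $m$.
- During a sweep, $C_1$ increases every two steps. Thus $D_1=2(m-1)$.
- Consider a sweep of $C_i$, $i>1$, starting at $u$. Write $D=D_{i-1}$ and $t_j=u+j(D+12)$ for $0\le j<m/2$. Then $C_i$ becomes $2j+1$ at time $t_j$ and $2j+2$ at time $t_j+D+6$, and a sweep of $C_{i-1}$ starts at time $t_j+3$.

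By downward induction on $i$, consecutive sweeps of $C_i$ start at least $D_i+12$ steps apart.

The enable of $C_{i-1}$ is the parity of $C_i$ two steps earlier. It is therefore 1 exactly on the intervals $[t_j+2,t_j+D+7]$. This permits the scheduled first increment at $t_j+3$ and forces the scheduled reset at $t_j+D+9$. It also shows that whenever a clock ratchet is enabled at time $t$, it is nondecreasing on $[t-2,t]$, taking values at negative times to be zero. In particular, the clock is proper.

It remains to check the increments. Those of $C_1$ are immediate. For $i>1$, an enabled $C_i$ increases from $v<m$ between times $t$ and $t+1$ exactly when
$$C_i(t-2)=C_i(t)=v\quad\text{and}\quad C_{i-1}(t-2)=m\cdot(v\bmod2).$$
For $v=0$, this holds at the first enabled time, $t=u-1$. For $v=2j+1$, it first holds when $t-2=t_j+D+3$, the time at which $C_{i-1}$ reaches $m$. For $v=2j+2<m$, it first holds when $t-2=t_j+D+9$, the time at which $C_{i-1}$ returns to zero. All three cases agree with the schedule.

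Hence $C_1$ makes exactly $(m/2)^{h-1}=(q+2)^{h-1}$ sweeps, at the same times in every segment.

### Tape Gadget

Cell $j$ has a phase gate $\Phi_j$ and two units, with ratchets $A_j$ and $B_j$. With the clock unit, this makes 13 registers. At position 1, the phase gate copies $\hat C_1$. At position $i>1$, it copies the phase gate at position $i-1$ of its segment. The remaining gates are:

| Ratchet | Enable | Target (zero outside the stated range) |
|---|---|---|
| $B_j$ | $0$ if $\Phi_j=1$, else $1$ | $\Gamma_j(\hat A_{j-1},\hat A_j,\hat A_{j+1})$ if $2\le\Phi_j\le q+1$ |
| $A_j$ | $0$ if $\Phi_j=q+3$, else $1$ | $\hat B_j$ if $q+4\le\Phi_j\le2q+3$ |

Missing neighbors are omitted, and $\Gamma_j$ is extended by zero to arguments above $q$. Initially $A_j$ and $\hat A_j$ hold the cell's initial symbol, the two enables are 1, and the other tape registers are zero.

Give levels $1,\dots,3h$ to the enables, ratchets and outputs of $C_h,\dots,C_1$, one unit after another. The phase gate at position $i$ has level $3h+i$. Tape enables, ratchets and outputs have levels $4h+1$, $4h+2$ and $4h+3$. All targets have level $4h+4$.

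Fix a sweep of $C_1$, and measure local time in cell $j$ from the moment $\Phi_j$ becomes 1. Local times of adjacent cells differ by at most one. For $1\le v<m$, we have $\Phi_j=v$ at times $2v-2$ and $2v-1$. The next sweep begins no earlier than time $D_1+12=4q+18$.

The ratchet $A_j$ is disabled only at times $2q+5$ and $2q+6$, and its target is zero until then. So $\hat A_j$ keeps its old symbol through time $2q+6$. The target of $B_j$ reads the symbols at times $2,\dots,2q+1$. It therefore equals the correct new symbol at times $3,\dots,2q+2$.

The ratchet $B_j$ is disabled at times 1 and 2, so $B_j=\hat B_j=0$ when it is enabled again at time 3. It then increases every two steps and reaches the new symbol by time $2q+2$. It keeps this value until the next sweep. The same process, delayed by $2q+4$, resets $A_j$ and loads it from $\hat B_j$. Thus $\hat A_j$ holds the new symbol by time $4q+7$.

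Each reset lasts two steps, so the tape is proper. Each sweep performs one automaton step, and all registers become constant after the last sweep. This proves Lemma 6. ◀

### Switch Systems

A *switch system* has *stations* $1,\dots,k-1$. Each switch $i$ belongs to one station and has a vector $\mathbf x_i\in\mathbb Q^{d-4}$, a threshold $\theta_i$, and a state $s_i\in\{0,1\}$. Put
$$\mathbf f_e=\sum_{i\text{ at }e}s_i\mathbf x_i,\qquad \mathbf f_0=\mathbf f_k=\mathbf 0,\qquad \mathbf F_e=\mathbf f_{e-1}+2\mathbf f_e+\mathbf f_{e+1}.$$
The *score* of switch $i$ at station $e$ is $\langle\mathbf x_i,\mathbf F_e\rangle-\theta_i$. In one step, all switches of positive score turn on and all others turn off.

A run has *margin* $\gamma$ if all its scores have absolute value at least $\gamma$. It is *balanced* if there are constants $\kappa_{a,i}$ such that, throughout the run,
$$\|\mathbf f_{a-1}+\mathbf f_a\|^2=\sum_{i\text{ at }a-1\text{ or }a}\kappa_{a,i}s_i\qquad(1\le a\le k).\tag{1}$$

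▶ **Lemma 7.** *A proper ratchet circuit with at most $R_0$ cells is simulated by a balanced run of a switch system with $O(Wm^8)$ switches per station. For each ratchet $r$ and each $1\le\tau\le m$, a designated switch is on at time $t\ge1$ exactly when $z_r(t)\ge\tau$. The vectors, thresholds and constants $\kappa_{a,i}$ are dyadic with $O(\rho\log m)$ bits, and the margin is $2^{-O(\rho\log m)}$.*

The proof occupies this subsection and the next three.

Assign the cells to stations in consecutive groups of $W$, starting with station 1. The station of register $r$ is its *home* $H(r)$. Reserve $\min\{4,k-1\}$ disjoint blocks of $13W$ coordinates and assign them cyclically to the stations. Give the registers of each station distinct standard basis vectors $\mathbf v_r$ from its block. Thus distinct registers whose homes differ by at most three have distinct vectors.

Let $\mu=2^{-c\lceil\log m\rceil}$ for a sufficiently large absolute constant $c$, and set
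$$\varepsilon_r=\mu^{\mathrm{lv}(r)},\qquad\lambda_r=\mu^{2\mathrm{lv}(r)-1},\qquad\delta=\mu^{2\rho+1},\qquad\nu=\mu\delta.$$
We write $O^*(\cdot)$ to hide a factor $m^{O(1)}$ that is independent of $c$. Station $e$ will read register $r$ using the vector
$$\mathbf u_{e,r}=\begin{cases}\mathbf v_r/(2\varepsilon_r)&\text{if }e=H(r),\\ \mathbf v_r/\varepsilon_r&\text{if }|e-H(r)|=1.\end{cases}$$
We define the switches together with *intended states* at all times $t\ge1$. The system starts in its intended state at time 1.

### Gate, Ratchet and Monitor Gadgets

Let $M=m+1$. A *probe* of strength $\lambda$ at station $e$, on registers $r_0,\dots,r_{p-1}$, has one switch for each $\sigma\in\{\pm1\}^p$ and each integer $\tau$ with $-M^p<\tau\le M^p$. This switch has vector and threshold
$$\lambda\sum_j\sigma_jM^j\mathbf u_{e,r_j}\qquad\text{and}\qquad\lambda(\tau-\tfrac12).$$
It is intended to be on at time $t+1$ exactly when $\Lambda_\sigma(t)\ge\tau$, where $\Lambda_\sigma(t)=\sum_j\sigma_jM^jz_{r_j}(t)$. Probes have two properties.

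**(P1)** *Every function $\varphi$ of the probed values at time $t$ is a fixed linear combination of the intended states at time $t+1$.* For the all-plus sign vector, $\Lambda_+$ is the base-$M$ encoding of these values. Regard $\varphi$ as a function of this encoding. Give switch $(+,0)$ the coefficient $\varphi(0)$, give switch $(+,\tau)$ the coefficient $\varphi(\tau)-\varphi(\tau-1)$ for $0<\tau<M^p$, and give all others zero.

**(P2)** *The vectors of the switches intended to be on at time $t+1$ sum to*
$$\lambda2^p\sum_jM^{2j}z_{r_j}(t)\,\mathbf u_{e,r_j}.$$
Indeed, exactly $\Lambda_\sigma(t)+M^p$ switches with sign vector $\sigma$ are on. Summing over $\sigma$ cancels the constant terms and all products $\sigma_j\sigma_{j'}$ with $j\ne j'$. So a probe disturbs each register by an amount that depends on that register alone.

The system consists of three kinds of gadgets.

*Gates.* For a gate $r$, place at $H(r)$ a probe of strength $\lambda_r$ on its inputs. To the vector of each switch add $\varepsilon_r\mathbf v_r$ times its (P1) coefficient for the gate's function.

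*Ratchets.* For a ratchet $r$, place switches $\tau=1,\dots,m$ at $e=H(r)$, all with vector
$$\varepsilon_r\mathbf v_r+\lambda_r\mathbf u_{e,\mathrm{en}(r)}+\delta\,\mathbf u_{e,\mathrm{tg}(r)}.$$
Switch $\tau$ is intended to be on at time $t$ exactly when $z_r(t)\ge\tau$. Its threshold is $\lambda_r+(\alpha+\beta)(\tau-1)+\delta(\tau-\frac12)$, where
$$\alpha=2\varepsilon_r^2+\frac{\lambda_r^2}{2\varepsilon_{\mathrm{en}(r)}^2},\qquad\beta=2\lambda_{\mathrm{out}(r)}.$$

*Monitors.* For a register $r$, let $U_r$ consist of $r$, its inputs if it is a gate, and its unit if it has one. Then $|U_r|\le8$. Place a probe of strength $\nu$ on $U_r$ at $H(r)$. At each station adjacent to $H(r)$, place a probe of strength $\nu$ on $r$ alone.

Each station has $O(Wm^8)$ switches, and each register occurs in $O(1)$ gadgets.

### Correctness of the Switches

Assume that the switches are in their intended states at time $t\ge1$. The gadget of $r$ contributes $\varepsilon_rz_r(t)\mathbf v_r$ to $\mathbf f_{H(r)}$. Every other gadget involving $r$ uses $\mathbf u_{e,r}$ with strength at most $\mu\varepsilon_r^2$, by the conditions on levels. Its contribution along $\mathbf v_r$ is therefore $O^*(\mu\varepsilon_r)$.

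The vector $\mathbf F_e$ involves only registers with homes in $[e-2,e+2]$. If $|H(r)-e|\le1$, no other such register shares $\mathbf v_r$. Hence
$$\langle\mathbf u_{e,r},\mathbf F_e\rangle=z_r(t)+O^*(\mu).\tag{2}$$

By (2), switch $(\sigma,\tau)$ of a probe of strength $\lambda$ has score
$$\lambda\big(\Lambda_\sigma(t)-\tau+\tfrac12+O^*(\mu)\big).$$
For a gate $r$, the added multiple of $\varepsilon_r\mathbf v_r$ changes the score by $O^*(\varepsilon_r^2)=O^*(\mu\lambda_r)$, so the formula still holds. These switches take their intended next states, with margin at least $\nu/4$.

Now let $r$ be a ratchet with home $e$, and abbreviate its gates to en, tg and out. Apart from monitors, the only probe on $r$ is that of its output, and there is no probe on its enable. Using (P2) for the first line and (2) for the third, we obtain
$$
\begin{aligned}
\langle\varepsilon_r\mathbf v_r,\mathbf F_e\rangle&=2\varepsilon_r^2z_r(t)+2\lambda_{\rm out}z_r(t-1)+O^*(\nu),\\
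\langle\lambda_r\mathbf u_{e,\rm en},\mathbf F_e\rangle&=\lambda_rz_{\rm en}(t)+\frac{\lambda_r^2}{2\varepsilon_{\rm en}^2}z_r(t)+O^*(\nu),\\
\langle\delta\mathbf u_{e,\rm tg},\mathbf F_e\rangle&=\delta z_{\rm tg}(t)+O^*(\nu).
\end{aligned}
$$
Since $z_r(t-1)=z_{\rm out}(t)$, the score of switch $\tau$, with all values taken at time $t$, is
$$\lambda_r(z_{\rm en}-1)+\alpha(z_r-\tau+1)+\beta(z_{\rm out}-\tau+1)+\delta(z_{\rm tg}-\tau+\tfrac12)+O^*(\mu\delta).$$
We have $\alpha\le3\mu\lambda_r$, $\beta\le\mu\alpha$ and $\delta\le\mu\beta$. The fourth term is never zero. So the first nonzero term determines the sign, with margin at least $\delta/4$.

If $z_{\rm en}=0$, all switches turn off. If $z_{\rm en}=1$, those with $\tau\le z_r$ stay on and those with $\tau\ge z_r+2$ stay off. For $\tau=z_r+1$, properness makes the third term nonpositive, and the switch turns on exactly when $z_{\rm out}=z_r<z_{\rm tg}$. This is the ratchet rule. By induction, the run follows the intended states.

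### Balancing the Run

Fix $a$ and a time $t+1\ge1$. The vector $\mathbf f_{a-1}+\mathbf f_a$ involves registers with homes in $[a-2,a+1]$, and these have distinct basis vectors. It suffices to express the square of each coordinate in the form (1).

Suppose $H(r)\in\{a-1,a\}$. By (P2), the coordinate along $\mathbf v_r$ is a fixed linear combination of $z_r(t)$, of $z_r(t+1)$, and, if $r$ is an enable or target, of its ratchet's value at time $t+1$. These are functions of the values of $U_r$ at time $t$. Apply (P1) to the monitor on $U_r$, with $\varphi$ the squared coordinate.

Suppose instead $H(r)\in\{a-2,a+1\}$. Only probes on $r$ contribute to this coordinate, so it is a fixed multiple of $z_r(t)$. Apply (P1) to the monitor on $r$ at station $a-1$ or $a$, respectively.

Both cases include the contributions of the monitors themselves, so (1) holds exactly. The bounds on bit lengths follow from the formulas. This proves Lemma 7. ◀

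### Encoding Switches by Points

▶ **Lemma 8.** *Consider a balanced run with margin $2^{-B}$ and at most $J$ switches per station, whose vectors, thresholds and constants $\kappa_{a,i}$ are dyadic with $B$ bits. There is an instance with $k$ centers and $O(kJ)$ distinct points in $\mathbb Z^d$, with $O(B+\log(kdJ))$-bit coordinates, on which the k-means method follows the run step by step. Each switch at station $e$ has a point that lies in cluster $e$ exactly when the switch is on.*

**Proof.** Write $\mathbb R^d=\mathbb R^{d-4}\oplus\mathbb R^4$. Let $\mathbf g_0,\mathbf g_1,\dots$ cycle through the standard basis of the second summand, and put $\mathbf P_j=\mathbf g_0+\dots+\mathbf g_{j-1}$. Center $a$ will stay near $\mathbf P_{2a}$, and station $e$ will lie at $\mathbf P_{2e+1}$.

For switch $i$ at station $e$, define $\omega_i=\theta_i/2-(\kappa_{e,i}+\kappa_{e+1,i})/4$ and
$$\mathbf y_i=\frac{\kappa_{e,i}}2(\mathbf g_{2e}-\mathbf g_{2e-1})+\frac{\kappa_{e+1,i}}2(\mathbf g_{2e+1}-\mathbf g_{2e+2})+\omega_i(\mathbf g_{2e}+\mathbf g_{2e+1}).$$
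The four basis vectors here are distinct, so
$$\langle\mathbf y_i,\mathbf g_{2e}+\mathbf g_{2e+1}\rangle=\theta_i.\tag{3}$$

Let $N=4J$, and let $\eta>0$ be a small power of two. Create the two points
$$\mathbf P_{2e+1}\pm\boldsymbol\Delta_i,\qquad\text{where }\boldsymbol\Delta_i=\tfrac N2\big((-1)^e\eta\,\mathbf x_i+\eta^2\mathbf y_i\big).$$
When the switch is on, its plus point belongs to cluster $e$ and its minus point to cluster $e+1$. When it is off, they trade places.

Cluster $a$ also has permanent points. For each switch point that it holds when all switches are off, add the reflection of that point through $\mathbf P_{2a}$. Then add copies of $\mathbf P_{2a}$ until the cluster has $N$ points. Put $\mathbf Y_e=\sum_{i\text{ at }e}s_i\mathbf y_i$ and $\mathbf Y_0=\mathbf Y_k=\mathbf0$. The mean of cluster $a$ is
$$\mathbf c_a=\mathbf P_{2a}+(-1)^a\eta(\mathbf f_{a-1}+\mathbf f_a)+\eta^2(\mathbf Y_a-\mathbf Y_{a-1}).\tag{4}$$
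The initial centers are the means for the first state of the run.

We check one assignment step. Error terms in $\eta$ hide factors $(2^BkdJ)^{O(1)}$.

Each permanent point of cluster $a$ is within $O(\eta)$ of $\mathbf P_{2a}$, $\mathbf P_{2a}-\mathbf g_{2a}$ or $\mathbf P_{2a}+\mathbf g_{2a-1}$. The last two are at distance 1 from $\mathbf P_{2a}$. Their $\ell_1$-distance from every other $\mathbf P_{2a'}$ is at least 3, so by integrality their Euclidean distance from it is at least $\sqrt3$. Hence permanent points stay in their clusters. Likewise, $\mathbf P_{2e+1}$ is at distance 1 from $\mathbf P_{2e}$ and $\mathbf P_{2e+2}$, and at least $\sqrt3$ from every other $\mathbf P_{2a}$. So only centers $e$ and $e+1$ compete for the points of station $e$.

By (4),
$$
\begin{aligned}
\|\mathbf c_e-\mathbf P_{2e+1}\|^2&=1+\eta^2\big(\|\mathbf f_{e-1}+\mathbf f_e\|^2-2\langle\mathbf g_{2e},\mathbf Y_e-\mathbf Y_{e-1}\rangle\big)+O(\eta^4),\\
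\|\mathbf c_{e+1}-\mathbf P_{2e+1}\|^2&=1+\eta^2\big(\|\mathbf f_e+\mathbf f_{e+1}\|^2-2\langle\mathbf g_{2e+1},\mathbf Y_e-\mathbf Y_{e+1}\rangle\big)+O(\eta^4).
\end{aligned}
$$
With $\Omega_e=\sum_{i\text{ at }e}\omega_is_i$, the definition of $\mathbf y_i$ gives
$$
\begin{aligned}
2\langle\mathbf g_{2e},\mathbf Y_e-\mathbf Y_{e-1}\rangle&=\sum_{i\text{ at }e-1\text{ or }e}\kappa_{e,i}s_i+2\Omega_e,\\
2\langle\mathbf g_{2e+1},\mathbf Y_e-\mathbf Y_{e+1}\rangle&=\sum_{i\text{ at }e\text{ or }e+1}\kappa_{e+1,i}s_i+2\Omega_e.
\end{aligned}
$$
By (1), both squared distances therefore equal $1-2\eta^2\Omega_e+O(\eta^4)$. For $\mathbf p=\mathbf P_{2e+1}\pm\boldsymbol\Delta_i$, equations (3) and (4) now yield
$$
\begin{aligned}
\|\mathbf p-\mathbf c_{e+1}\|^2-\|\mathbf p-\mathbf c_e\|^2&=\pm2\langle\boldsymbol\Delta_i,\mathbf c_e-\mathbf c_{e+1}\rangle+O(\eta^4)\\
&=\pm N\eta^2\big(\langle\mathbf x_i,\mathbf F_e\rangle-\theta_i\big)+O(\eta^4).
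\end{aligned}
$$
Take $\log(1/\eta)$ to be a sufficiently large constant multiple of $B+\lceil\log(kdJ)\rceil$. Then the two points are assigned according to the switch's next state. Moreover, every point prefers its assigned center by at least $\eta^22^{-B}$ in squared distance.

All points have norm $O(k)$. We may therefore add $j2^{-P}$ to the first coordinate of the $j$th point, for a sufficiently large $P=O(B+\log(kdJ))$, without changing any assignment in the run. This makes the points distinct. Scaling by $2^P$ makes all points and initial centers integral. ◀

### Reading the Output

Apply Lemmas 6, 7 and 8. List first the plus point of switch $\tau=q$ of the ratchet $A_1$. This switch is at station 1, so the point ends in cluster 1 exactly when $A_1$ ends at $q$. There are $O(kWm^8)=O(kdq^8)$ points, with coordinates of $O(h\log q+\log(kd))$ bits.

Every object in the construction has an index of $O(\log(kdq))$ bits. Every coordinate is obtained from indices, table entries and powers of two by a constant number of rounds of iterated addition and multiplication. Lemma 4 gives the space bound, and Theorem 5 follows. ◀

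## 5 The Matching Upper Bound

We now prove Theorem 2, and then deduce Theorem 1 and Corollary 3. Put $K=k(d+1)$. Call a computation *cheap* if it takes time $L^{O(1)}$ and work space $O(K\log L)$. A composition of constantly many cheap computations is cheap.

### Linear Algebra in Small Space

Solving a nonsingular rational system of order at most $K$, with entries of $L^{O(1)}$ bits, is cheap. By Cramer's rule and Lemma 4, it suffices to compute the determinant of an integer matrix $G$ modulo polynomially many primes $p>K$ of $O(\log L)$ bits.

We use the trace method, as in [5]. Compute $\operatorname{tr}(G^j)\bmod p$ for $j\le K$ by repeatedly multiplying one basis vector at a time by $G$. Newton's identities then give $\det G\bmod p$. Both stages take polynomial time and store $O(K)$ residues.

### Naming a Clustering

Let $\mathbf w=(\mathbf w_1,\dots,\mathbf w_k)\in(\mathbb Q^{d+1})^k$. For a triple $\iota=(\mathbf p,a,a')$ consisting of a data point and two different labels, define the *slack*
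$$S_\iota(\mathbf w)=\langle\mathbf w_a-\mathbf w_{a'},(\mathbf p,1)\rangle-1.$$
The *constraints* of a clustering $\chi$ are the triples with $a=\chi(\mathbf p)$. We say that $\mathbf w$ *separates* $\chi$ if all these have nonnegative slack. In that case $\chi(\mathbf p)$ is the unique maximizer of $\langle\mathbf w_a,(\mathbf p,1)\rangle$.

Let $I$ be a list of triples whose slacks have linearly independent gradients, and let $G_I$ have these gradients as rows. The least-norm vector at which all these slacks vanish is
$$\mathbf w(I)=G_I^{\mathsf T}(G_IG_I^{\mathsf T})^{-1}\mathbf 1,\qquad\mathbf w(\emptyset)=\mathbf0.$$
We call $I$ a *name* of $\chi$ if $\mathbf w(I)$ separates $\chi$. A name has at most $K$ triples, so it takes $O(K\log L)$ bits when points are given by their indices. The clustering and its centers are cheap functions of the name.

### Updating the Name

Suppose we hold a name of the current clustering. In the first iteration, we use the initial centers instead. The next clustering $\chi$ is cheap to compute, and so is a vector $\mathbf w^0$ that separates it. For each surviving center, take
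$$\mathbf w^0_a=kn^4\,(2\mathbf c_a,-\|\mathbf c_a\|^2)-(\mathbf0,a).$$
Each center is an integer vector divided by an integer at most $n$, so unequal squared distances from a data point differ by at least $n^{-4}$. The last term breaks ties by index. For a discarded center, take $\mathbf w^0_a=(\mathbf0,-2^{L^c})$ with a sufficiently large constant $c$.

We turn $\mathbf w^0$ into a name by a line search like the inner loop of Wolfe's algorithm [17]. At stage $j$ we have a list $I_j=(\iota_1,\dots,\iota_j)$ of constraints of $\chi$, and a separating vector $\mathbf w^j$ with zero slack on $I_j$. Initially $I_0$ is empty.

If $\mathbf w(I_j)$ separates $\chi$, we stop. Otherwise, let $\mathbf w^{j+1}$ be the last separating vector on the segment from $\mathbf w^j$ to $\mathbf w(I_j)$. A ratio test finds a constraint $\iota_{j+1}$ with zero slack at $\mathbf w^{j+1}$ and negative slack at $\mathbf w(I_j)$. Both vectors have zero slack on $I_j$, so the new gradient is independent of the old ones. Hence we stop after adding at most $K$ constraints.

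We cannot afford to store $\mathbf w^j$, but it has a closed form. No line search reaches the end of its segment, so
$$\mathbf w^j=\frac{\mathbf w^0+\sum_{i<j}\xi_i\mathbf w(I_i)}{1+\sum_{i<j}\xi_i}$$
for some $\xi_0,\dots,\xi_{j-1}\ge0$. Slacks are affine, and those of $I_j$ vanish at $\mathbf w^j$. Thus
$$S_{\iota_r}(\mathbf w^0)+\sum_{i<j}\xi_iS_{\iota_r}(\mathbf w(I_i))=0\qquad(1\le r\le j).$$
The coefficient $S_{\iota_r}(\mathbf w(I_i))$ is zero for $i\ge r$ and negative for $i=r-1$. The system is therefore triangular and nonsingular.

All its entries are cheap functions of the old name and $I_j$. Consequently, so are $\mathbf w^j$ and the next constraint, through a number of compositions that does not depend on $j$. Between stages we store only the old name and $I_j$. When the search stops, we replace the old name by the new one. Each iteration of the method is thus cheap, as is the test for termination. This proves Theorem 2. ◀

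### Proof of Theorem 1

For the upper bound we use the cost argument of [9]. Suppose coordinates have absolute value at most $2^{b'}$. After one iteration, the sum of squared distances is at most $nd4^{b'+1}$. Whenever a surviving center moves, it moves by at least $n^{-2}$, and the cost falls by at least $n^{-4}$. If none moves, the next assignment is unchanged. So there are $O(n^5d4^{b'})$ iterations.

On the outputs of a reduction, $L=\ell^{O(1)}$ and $b'=O(b)$. Since $b\ge\log\ell$, composing the reduction with Theorem 2 gives time $2^{O(b)}$ and space $O(kd\log\ell)$.

Conversely, let a machine decide a language in time $2^{Cb}$ and space $Ckd\log\ell$. We may assume that it has one work tape and accepts with its work head at the left end. Since $R_0\ge kd/216$, the tape fits into at most $R_0/2$ blocks of $O(\log\ell)$ squares.

Let an automaton cell store one block. The cell containing the work head also stores the head's offset, the machine's state and the position of the input head. The input word is built into the rule tables. The number of symbols is at most some $Q=\ell^{O(1)}$, and we take $Q\ge\ell$ and $q=Q^2$. Number the symbols so that cell 1 takes the value $q$, and keeps it, exactly when the machine accepts. One automaton step simulates one machine step, and the tables are computable in logarithmic space.

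Choose
$$h=\min\Big\{R_0,\ 1+\big\lceil Cb/\lfloor\log\ell\rfloor\big\rceil\Big\},\qquad R=h\lfloor R_0/h\rfloor\ge R_0/2.$$
If $h<R_0$, then $(q+2)^{h-1}\ge2^{Cb}$. If $h=R_0$, then $(q+2)^{h-1}\ge Q^{2(R-1)}\ge Q^R$, which bounds the number of configurations. In either case, the machine halts within $(q+2)^{h-1}$ steps. Finally, $h\log q+\log(kd)=O(b)$, so Theorem 5 supplies the required reduction. ◀

### Proof of Corollary 3

For part 1, put $S=kd\lceil\log\ell\rceil$. This function is space-constructible, so the space hierarchy theorem [15] gives a language decidable in space $O(S)$ but not in space $o(S)$. Theorem 1, with $b=S$, reduces it to OUTCOME. An algorithm using space $o(S)$ on the resulting instances would decide the language in space $o(S)+O(\log\ell)=o(S)$, a contradiction.

For part 2, recall that XL consists of the parameterized problems decidable in space $f(\pi)\log\ell$, where $\pi$ is the parameter and $f$ is computable. Reductions may use space $g(\pi)+O(\log\ell)$ and must produce a parameter at most $g(\pi)$, for a computable $g$ [7]. Membership follows from Theorem 2.

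For hardness, keep one of $k,d$ fixed and set the other to $56+f(\pi)$. Apply the preceding construction with $h=R=R_0$. It uses space $O(\log(kd\ell))$ in addition to the space needed to compute $f(\pi)$. W[1]-hardness follows because Clique lies in XL. ◀

## 6 Conclusions

For $k\ge2$ and $d\ge56$, the resources of a k-means instance correspond to the time and space of a deterministic machine. We leave three questions.

1. We have not optimized the constant 56, and our lower bound says nothing below it. What is the least dimension in which the full characterization of Theorem 1 holds?
2. The memory bound is tight only up to a constant factor. Can the method simulate $(1-o(1))kd\log n$ bits when $k$ and $d$ are large and $n$ is much larger?
3. Our lower bound is independent of the treatment of empty clusters, but Theorem 2 discards their centers. If these centers stay in place instead, they may record clusterings from different times. Does this give the method more memory?
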